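\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{Benign Overfitting of Minimum-Norm One-Hidden-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Norm-based bounds determine how many samples suffice to learn a one-hidden-layer ReLU network of any width. They become vacuous when the network interpolates noisy labels, since its norm then grows with the sample size. We prove that the interpolating network of smallest Euclidean weight norm learns nonetheless. Suppose the inputs are uniform on a sphere in $\R^d$ and the sample size is $m=d^\alpha$, where $\alpha>1$ is not an even integer. Then this network converges to the target in $L_q$ for every $q<2$, whenever the norm-based bound of the \emph{target} tends to zero. In particular, $d^{1.01}$ noisy samples suffice for every target of bounded norm. We also determine the norm needed to fit the noise, including the leading constant, which is given by the ground-state energy of a spherical spin glass. Finally, we show that the even exponents must be excluded: the error returns when $m$ is a small constant multiple of $d^2,d^4,d^6,\ldots$
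\end{abstract}

\section{Introduction}

A common explanation for the success of large neural networks is that training favors small weights, and that networks with small weights generalize regardless of their size. For one-hidden-layer networks
\begin{equation}\label{eq:net}
x\mapsto u^\top\sigma(Wx),\qquad W\in\R^{n\times d},\quad u\in\R^n,
\end{equation}
the second half of this explanation has a precise form. Vardi, Shamir and Srebro \cite{VSS} showed that controlling the Frobenius norm of $W$ gives width-independent uniform convergence, and that controlling its spectral norm in general does not. For the ReLU activation and $m$ inputs of norm $\sqrt d$, the generalization bound is of order $\norm{u}\norm{W}_F\sqrt{d/m}$.

The question motivating \cite{VSS} is whether a small norm is a good inductive bias. Uniform convergence answers it only in part. Networks are often trained until they fit every label, including the noise \cite{Zhang}. This forces $\norm u\norm W_F$ to be of order $\sqrt{m/d}$, so the bound stays of constant order however many samples we collect. We therefore ask directly: \emph{does the network of smallest norm that fits a noisy sample learn the target?}

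We answer this question for inputs uniform on a sphere and sample sizes polynomial in the dimension.
\begin{itemize}
\item In Section \ref{sec:benign} we show that it does, provided $m\ge d^{1+c}$ and $m$ is not comparable to an even power of $d$. The target may be any network of norm $o(\sqrt{m/d})$. This is exactly the condition under which the bound above would vanish for a learner that knows the norm of the target and stays within it.
\item In Section \ref{sec:norm} we compute the smallest norm needed to fit the sample, up to a factor $1+o(1)$. The first result depends on this: upper and lower bounds that differ by a constant factor would not suffice.
\item In Section \ref{sec:peaks} we show that the error does not vanish when $m$ is a small constant multiple of an even power of $d$. The learning curve thus rises and falls infinitely often.
\end{itemize}
To our knowledge, this is the first proof of benign overfitting for minimum-norm ReLU networks with more samples than dimensions. Both layers are optimized and no kernel approximation is made. Section \ref{sec:open} discusses limitations and open questions. The proofs are in Appendix \ref{app:proofs}.

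\subsection*{Related Work}

\textbf{Norm-based bounds.} Width-independent bounds in terms of Frobenius norms appear in \cite{NTS,GRS,VSS}. Later work treats the distance from initialization \cite{MS,DG,LX}, and deep networks with both Frobenius and spectral constraints \cite{Shamir}. All of these bound the gap between training and test error. For a consistent interpolator that gap converges to the noise level, so they cannot give our conclusion. Related limitations are discussed in \cite{NK}.

\textbf{Linear and kernel predictors.} Benign overfitting is well understood for minimum $\ell_2$-norm regression \cite{BLLT} and for kernels at polynomial sample sizes \cite{LRZ,GMMM}, where the behavior also changes at integer powers of $d$. Closest to our work, Koehler, Zhou, Sutherland and Srebro \cite{KZSS} treat an arbitrary norm, and sharp rates for the $\ell_1$ norm are given in \cite{WDY}. We borrow from \cite{KZSS} the insight that one needs a predictor that has nearly maximal correlation with the noise and is small on the population. Their proofs use Gaussian comparison and require jointly Gaussian features. Our features $\sigma(w^\top x)$ are a continuum of nonlinear functions of only $d$ random variables.

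\textbf{Nonlinear networks.} Benign overfitting is known in the neural tangent regime \cite{MZ}. Outside it, the results we know for ReLU-type networks take the dimension larger than the sample size, as in \cite{FCB,FVBS,KYS}. In dimension one, overfitting is not benign \cite{KYS,JVS}. For the quadratic activation, where the problem becomes nuclear norm minimization, exact asymptotics at $m\asymp d^2$ are derived in \cite{ETZK}.

\textbf{Techniques.} Theorem \ref{thm:dual} is a one-sided Dvoretzky-type statement in the spirit of \cite{KV}. Its proof uses disorder chaos, following Chatterjee's idea of estimating Hermite coefficients by replicas \cite{Chatterjee}, and Lindeberg's replacement method, which was applied to spin glasses in \cite{CH}. Lemma \ref{lem:spread} adapts the gradient-direction construction that \cite{BELM} used to memorize with small weights.

\section{Preliminaries}

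\textbf{Notation.} Throughout, $\sigma(z)=[z]_+=\max\{z,0\}$. Limits are along any sequence of dimensions $d\to\infty$, and ``w.h.p.'' means with probability tending to one. We write $\norm\cdot$ for a Euclidean or spectral norm, and $\norm\cdot_F$ for the Frobenius norm. Let $\nu$ be the uniform distribution on the sphere of radius $\sqrt d$ in $\R^d$. For functions, $\norm\cdot_q$ and $\inner{\cdot,\cdot}$ refer to $\nu$.

\textbf{Data.} The inputs $x_1,\ldots,x_m$ are i.i.d.\ from $\nu$, and $y_i=f^*(x_i)+\xi_i$. The $\xi_i$ are i.i.d.\ and independent of the inputs. Their law is fixed and sub-Gaussian, with mean zero and (by scaling) variance one. We assume it gives positive probability to $(0,t)$ and to $(-t,0)$ for every $t>0$. Gaussian and uniform noise qualify.

\textbf{Minimum-Norm Networks.} For any width $n\ge m+1$, let $\hat f$ be the function computed by a solution of
\begin{equation}\label{eq:min}
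\min_{u,W}\ \tfrac12\left(\norm u^2+\norm W_F^2\right)\quad\text{subject to}\quad u^\top\sigma(Wx_i)=y_i\ \text{ for all } i.
\end{equation}
Ties may be broken by any measurable rule. For $w$ in the unit sphere $\Sp$ let $\sigma_w(x)=\sigma(w^\top x)$. The \emph{variation norm} $\norm f_\V$ is the least total variation of a signed measure $\mu$ with $f=\int\sigma_w\,d\mu(w)$. Its unit ball is denoted by $\F$. The network \eqref{eq:net} has variation norm at most $\norm u\norm W_F$. By homogeneity and Carath\'eodory's theorem (see \cite{NTS,Bach}), both the value of \eqref{eq:min} and $\norm{\hat f}_\V$ equal
\begin{equation}\label{eq:duality}
\Phi(y):=\min\{\norm f_\V: f(x_i)=y_i\ \forall i\}=\max\{\lambda^\top y:N(\lambda)\le1\},
\end{equation}
where
\[
N(\lambda):=\max_{w\in\Sp}\Big|\sum_{i=1}^m\lambda_i\sigma_w(x_i)\Big|=\max_{g\in\F}\sum_{i=1}^m\lambda_ig(x_i).
\]
Almost surely no two inputs are parallel. Then the functions $w\mapsto\sigma(w^\top x_i)$ have kinks on distinct hyperplanes, so they are linearly independent, and $N$ and $\Phi$ are dual norms on $\R^m$.

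\textbf{Harmonics and Regimes.} Let $P_j$ be the projection in $L_2(\nu)$ onto spherical harmonics of degree $j$, and let $P_{\ge p}=\sum_{j\ge p}P_j$. A ReLU neuron has components only in degrees $0,1,2,4,6,\ldots$, and degree $j$ has dimension of order $d^j$. This leads to the following definition.

\begin{definition}
For an even integer $p\ge2$, the sample size $m=m(d)$ is \emph{in regime $p$} if $m/d^{p-2}\to\infty$, $m/d^p\to0$, and $m\ge d^{1+c_0}$ for some constant $c_0>0$.
\end{definition}

If $\alpha>1$ is not an even integer, then $m=\lfloor d^\alpha\rfloor$ is in regime $2\lceil\alpha/2\rceil$.

\section{Minimum-Norm Networks Overfit Benignly}\label{sec:benign}

Our main result is the following.

\begin{theorem}\label{thm:benign}
Suppose that $m$ is in regime $p$ for some even $p\ge2$, and that $\norm{f^*}_\V=o(\sqrt{m/d})$. Then for every $1\le q<2$,
\[
\norm{\hat f-f^*}_q\to0\quad\text{in probability}.
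\]
\end{theorem}

Hence the test risks of $\hat f$ and $f^*$ differ by $o(1)$ for every Lipschitz loss. If $|f^*|\le B$ for a constant $B$, the same holds for the square loss after clipping $\hat f$ to $[-B,B]$. The target may depend on $d$ and may have any number of neurons.

\begin{example}
Let $f^*=\sigma_w$ be a single neuron. Then $\hat f$ is consistent with $m=d^{1.01}$ noisy samples. In contrast, the squared error of a rotation-invariant kernel method stays bounded away from zero on this target at every polynomial sample size \cite{GMMM}. The minimum-norm network finds the relevant direction while it memorizes the noise.
\end{example}

The proof starts from a leave-one-out inequality. Add a fresh example $(x_{m+1},y_{m+1})$, and let $\lambda$ solve the dual problem \eqref{eq:duality} for the enlarged sample. Duality gives
\[
\lambda_{m+1}\big(y_{m+1}-\hat f(x_{m+1})\big)\ge0 .
\]
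If $\xi_{m+1}$ falls strictly between $0$ and the prediction error $(\hat f-f^*)(x_{m+1})$, it follows that $\lambda_{m+1}\xi_{m+1}\le0$. The fresh noise is independent of the prediction error. So it is enough to show that $\lambda_i$ has the sign of $\xi_i$ for almost all $i$. We obtain this from the results of the next section.

\section{The Exact Norm Needed to Fit Noise}\label{sec:norm}

Let $X_p$ be the centered Gaussian process on $\Sp$ with covariance $\inner{P_{\ge p}\sigma_w,P_{\ge p}\sigma_{w'}}$. This is a spherical mixed spin glass. Its expected ground-state energy
\[
E_p:=\E\max_{w\in\Sp}X_p(w)
\]
is of order $\sqrt d$.

\begin{theorem}\label{thm:norm}
Under the assumptions of Theorem \ref{thm:benign},
\[
\frac{\Phi(y)}{\sqrt m/E_p}\to1\quad\text{in probability}.
\]
\end{theorem}

The degrees below $p$ are absent because they span $o(m)$ dimensions, which is too few to help fit $m$ random labels. The lower bound on $\Phi$ follows from this observation and a Lindeberg argument. The upper bound is harder, since it requires a sharp lower bound on $N(\lambda)$ for all $\lambda$ at once. Let $\lambda^{\le K}$ be obtained from $\lambda$ by setting to zero the entries larger than $K/\sqrt m$ in absolute value.

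\begin{theorem}\label{thm:dual}
Suppose $m$ is in regime $p$, and fix $K\ge1$ and $\eta>0$. Then w.h.p., every $\lambda\in\R^m$ with $N(\lambda)\le\sqrt d$ satisfies
\[
\norm{\lambda^{\le K}}\le\frac{\sqrt d}{E_p}+\eta .
\]
\end{theorem}

Apart from a few large entries, which we control separately, the dual feasible set is therefore contained in a Euclidean ball. By Theorem \ref{thm:norm}, the optimal $\lambda$ correlates with $\xi$ almost as well as any point of that ball. It must then be almost parallel to $\xi$, which is the fact needed in Section \ref{sec:benign}.

To prove Theorem \ref{thm:dual} we need, for each $\lambda$, a function $g\in\F$ with $\sum_i\lambda_ig(x_i)\approx E_p\norm\lambda$. The failure probability must be $e^{-\omega(m)}$, to allow a union bound over $\lambda$. A single neuron fluctuates too much for this. We use a mixture of many neurons whose $L_2$ norm is $o(\sqrt{d/m})$. In the Gaussian model we obtain it by averaging near-maximizers over small perturbations of the disorder, and the average has $L_2$ norm about $d^{(1-p)/2}$. This is where $m\ll d^p$ enters. We then replace the Gaussian disorder by the actual inputs one at a time, and skip any input that lowers a suitable potential by too much.

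\begin{remark}
By Theorem \ref{thm:norm}, $\norm{\hat f}_\V$ is much larger than $\norm{f^*}_\V$. Almost all of the weight is spent on memorization, although this part of the network has a vanishing effect on test points.
\end{remark}

\section{Benign Overfitting Fails at Even Powers of the Dimension}\label{sec:peaks}

The gaps between the regimes cannot be removed from Theorem \ref{thm:benign}.

\begin{theorem}\label{thm:peaks}
For every even $p\ge2$ there are $\tau_0,c>0$ such that the following holds. If $m/d^p\to\tau\in(0,\tau_0)$ and $\norm{f^*}_\V=o(\sqrt{m/d})$, then for all large $d$, with probability at least $1/2$,
\[
\norm{\hat f-f^*}_{3/2}\ge c\sqrt\tau .
\]
\end{theorem}

The reason is that $E_p$ exceeds $E_{p+2}$ by a constant factor. Minimizing the norm therefore forces the network to fit a constant fraction of the noise with its component of degree at most $p$. Once $m$ is comparable to $d^p$, such a component is visible on test points. Thus a learner that is consistent with $d^{3/2}$ samples is inconsistent with $\tau d^2$ samples, and consistent again with $d^3$.

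\section{Conclusions and Open Questions}\label{sec:open}

Minimizing the Euclidean norm of a one-hidden-layer ReLU network remains a good inductive bias where the corresponding uniform convergence bound is vacuous. On spherical inputs it learns every target of sufficiently small norm, except at a sparse sequence of sample-size scales.

Our results have several limitations. They give no rate, and they stop short of $L_2$ convergence of the unclipped network. The leave-one-out step needs noise with mass near zero, so it does not cover flipped binary labels. Is the maximum-margin network benign in that setting? The results also concern global solutions of \eqref{eq:min}, which arise in the limit of vanishing weight decay. We do not show that gradient descent finds them.

The proofs use rotation invariance and networks without biases. It would be interesting to know what replaces the even powers of $d$ for other input distributions, and whether any of this persists in deeper networks, where the duality \eqref{eq:duality} is unavailable.

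\appendix
\section{Proofs}\label{app:proofs}

Throughout, $d^{1+c_0}\le m\le d^{C_0}$ for fixed $c_0,C_0>0$, and
\[
a:=\sqrt{d/m}.
\]
Constants $c,C>0$ may change between occurrences. They may depend on $c_0,C_0,p$, the noise law and, in Subsection \ref{app:dual}, a fixed degree $k$. We write $\nu_m$ for the empirical distribution of the inputs. W.h.p.,
\begin{equation}\label{eq:noise}
\norm\xi^2=(1+o(1))m,\qquad \sum_i\xi_i^8\le Cm,\qquad \max_i|\xi_i|\le C\sqrt{\log d}.
\end{equation}

\subsection{Harmonics and the Ground-State Energy}

We use the following standard facts for each fixed degree $j$ (see \cite{GMMM,Beckner}).
\begin{itemize}
\item The ranges of the $P_j$ are inequivalent irreducible representations of $O(d)$, of dimension $O(d^j)$.
\item $P_j\sigma_w(x)$ is a polynomial in $w^\top x$ whose coefficients converge to those of the $j$-th term of the Hermite expansion of $\sigma$. It vanishes for odd $j\ge3$.
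\item $\inner{P_j\sigma_w,P_j\sigma_{w'}}=\hat\sigma_j^2Q_j(w^\top w')$, where $\hat\sigma_j^2$ has a positive limit for even $j$. The Gegenbauer polynomial $Q_j$ has $Q_j(1)=1$, converges coefficientwise to $t^j$, and satisfies $|Q_j(t)|\le C_j(|t|+d^{-1/2})^j$.
\item A polynomial $h$ of degree at most $j$ has $\norm h_q\le(q-1)^{j/2}\norm h_2$ for $q\ge2$ (hypercontractivity). A Lipschitz $h$ has $\mathrm{Var}_\nu(h)\le2\E\norm{\nabla h}^2$ (Poincar\'e's inequality).
\end{itemize}
Define $E_{p,k}$ like $E_p$, but with $P_p+\cdots+P_k$ in place of $P_{\ge p}$.

\begin{lemma}\label{lem:energy}
For even $p\ge2$ we have $c\sqrt d\le E_p\le C\sqrt d$ and $E_p\ge(1+c)E_{p+2}$. For every $\eta>0$ and every sufficiently large fixed $k$, we have $0\le E_p-E_{p,k}\le\eta\sqrt d$ for all large $d$.
\end{lemma}
\begin{proof}
Let $t=|w^\top w'|$. The processes are even in $w$, and $\norm{\sigma_w-\sigma_{w'}}_2\le\norm{w-w'}$. So their squared increments are at most $2(1-t)$. The degree-$p$ part of $X_p$ has squared increments $2\hat\sigma_p^2(1-Q_p(t))\ge c(1-t)$, because $(1-Q_p(t))/(1-t)\to1+t+\cdots+t^{p-1}$ uniformly. The Sudakov and Dudley inequalities give the order of $E_p$. The squared increments of $X_p$ are at least $1+c$ times those of $X_{p+2}$, so Sudakov--Fernique gives the second claim.

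Jensen's inequality gives $E_{p,k}\le E_p$. Put $b_k=\norm{P_{\ge k+1}\sigma_w}_2$. By Dudley's inequality, $E_p-E_{p,k}\le C\int_0^{2b_k}\sqrt{d\log(3/s)}\,ds$. Finally, $\limsup_db_k\to0$ as $k\to\infty$, since $\norm{\sigma_w}_2^2=1/2$ and the Hermite expansion converges in $L_2$.
\end{proof}

\subsection{Comparing Empirical and Population Tails}

It is important that the next lemma loses no factor of $\log d$.

\begin{lemma}\label{lem:tails}
W.h.p., for all $g\in\F$ and $T\ge4$,
\begin{equation}\label{eq:tails}
\nu_m(|g|>4Ta)\le C\nu(|g|>Ta)+C\frac{\log^2T}{T^2},
\end{equation}
and the same holds with $\nu$ and $\nu_m$ exchanged. Consequently, w.h.p.:
\begin{enumerate}
\item[(a)] $\frac1m\sum_{i\in I}|g(x_i)|\le C\norm g_2+C\delta^{1/3}a$ for all $g\in\F$, $\delta\in(0,1]$ and $|I|\le\delta m$.
\item[(b)] For fixed $B$ and $q<2$, every $f$ with $\norm f_\V\le B/a$ and $f(x_i)=\xi_i$ for all $i$ has $\norm f_q\le C_{q,B}$.
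\end{enumerate}
\end{lemma}
\begin{proof}
Functions in $\F$ are bounded by $\sqrt d$, and $\F=-\F$. It therefore suffices to compare the events $g>2Ta$ and $g>Ta$ for dyadic $T\in[4,\sqrt m]$. Let $g$ label a point by $1$ if $g>2Ta$, by $0$ if $g\le Ta$, and by $*$ otherwise. A set is shattered if all $0/1$ patterns occur on it. On any $v$ points, contraction bounds the expected Rademacher sum of $\F$ by $2\sqrt{vd}$. So a shattered set has $vTa/2\le2\sqrt{vd}$, that is, $v\le16m/T^2$.

Fix $2m$ points. Following \cite{AHHM}, we complete each labeling to a $0/1$ labeling. Let $s(\mathcal C)$ be the number of sets shattered by a class $\mathcal C$ of labelings. The subclasses $\mathcal C_0,\mathcal C_1$ that label a given point by $0$ and by $1$ satisfy $s(\mathcal C_0)+s(\mathcal C_1)\le s(\mathcal C)$. Start with the full class and scan the points. At each point the default bit is the one whose subclass has larger $s$, with ties going to $0$. Output the default unless the true label is the opposite bit. In that case output the true label and pass to its subclass, which at least halves $s$. The completion is determined by the positions of these exceptions. Their number is at most $\log_2\binom{2m}{\le16m/T^2}\le Cm\log T/T^2$. Hence there are at most $e^h$ completions, where $h=Cm\log^2T/T^2\ge\log^2m$.

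Put $t=12h$. Suppose some $g$ has
\[
m\nu_m(g>2Ta)>8m\nu(g>Ta)+t\quad\text{or}\quad m\nu(g>2Ta)>8m\nu_m(g>Ta)+2t.
\]
Draw a second sample of size $m$. By Markov's or Chebyshev's inequality, respectively, with probability at least $1/2$ the completion of $g$ has $k_1$ ones on one sample and $k_2$ on the other, with $k_1>4k_2+t$. Swap corresponding points of the two samples at random. For a fixed completion, Hoeffding's inequality bounds the probability of such an imbalance by $2e^{-t/6}$. So the supposition has probability at most $4e^{-h}$. Summing over dyadic $T$ proves both forms of \eqref{eq:tails}.

For (a), the left side is at most $\int_0^\infty\min\{\delta,\nu_m(|g|>s)\}\,ds$. Apply \eqref{eq:tails} and $\log^2T/T^2\le CT^{-3/2}$. For (b), apply the exchanged form to $af/B$ and use $\norm\xi^2\le2m$. This gives $\nu(|f|>4BT)\le C_B\log^2T/T^2$.
\end{proof}

\subsection{Dual Vectors Are Spread Out}

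\begin{lemma}\label{lem:spread}
W.h.p., for all $\lambda$ with $N(\lambda)\le\sqrt d$, all $\delta\in[\log^{-4}d,1]$ and all $|I|\le\delta m$,
\[
\sum_{i\in I}|\lambda_i|\le C\delta^{1/4}\sqrt m,\qquad \sum_{i\in I}|\lambda_i\xi_i|\le C\delta^{1/8}\sqrt m .
\]
\end{lemma}
\begin{proof}
W.h.p., $|x_i^\top x_j|\le\sqrt d\log d$ for all $i\ne j$, and $\sum_{j\ne i}(x_i^\top x_j)^4\le4md^2$ for all $i$. The latter follows from Hoeffding's inequality after truncation. We work on this event.

\emph{A test network.} Let $Z\sim N(0,1)$ and $\psi(t)=\E\sigma(t+Z)$. Gaussian integration by parts gives $|\psi^{(r)}|\le\sqrt{r!}$ for $r\ge1$. Fix an integer $q\ge16C_0$. Since $\psi'$ is not a polynomial, Hahn--Banach provides $\chi:\R\to[-1,1]$ with $\E[\chi(Z)Z^r]=0$ for $r<q$ and $c_1:=\E[\chi(Z)\psi'(Z)]>0$. Let $\gamma\sim N(0,I_d/d)$, and put
\[
Z_j=\gamma^\top x_j,\qquad z_j=\operatorname{sign}(\lambda_j)\mathbf 1_{j\in I},\qquad b=\delta^{-1/4}a=o(1),\qquad u=\frac bd\sum_jz_j\chi(Z_j)x_j .
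\]
For a small constant $s>0$ define
\[
f(x)=\tfrac12\E_\gamma\big[\psi((\gamma+su)^\top x)-\psi((\gamma-su)^\top x)\big].
\]

\emph{Near independence.} Let $r_0=2\lceil\log^2d\rceil$. Take at most $r_0+1$ distinct indices $j$ and functions $F_j$ bounded by one, of which $l\ge1$ equal $\chi$. We claim
\begin{equation}\label{eq:single}
\Big|\E\prod_jF_j(Z_j)\Big|\le2d^{-ql/8}.
\end{equation}
These $Z_j$ have covariance $\mathrm{Id}+\Delta$ with $\norm\Delta\le d^{-1/3}$. Let $J(t)$ be the integral of $\prod F_j$ against the Gaussian density with covariance $\mathrm{Id}+t\Delta$. This is analytic for complex $|t|\le d^{1/4}$. There the absolute value of the density integrates to at most $(1+Cd^{-1/12})^{r_0+1}\le2$. The coefficient of $t^r$ in the density is the standard density times a polynomial of degree at most $2r$. Every monomial of degree less than $ql$ integrates to zero against $\prod F_j$. So $J$ vanishes to order at least $ql/2$ at zero, and the Schwarz lemma gives \eqref{eq:single}.

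In particular $\E\norm u^2\le(b^2/d)(\delta m+2m^2d^{-q/4})\le2$. On the sphere, $\psi(v^\top x)=\E_\gamma\sigma((v+\gamma)^\top x)$ has variation norm at most $\norm v+1$ for each fixed $v$. Hence $\norm f_\V\le4$.

\emph{Values on the sample.} Write $u^\top x_i=bz_i\chi(Z_i)+\zeta$, where $\zeta=\sum_{j\ne i}e_j\chi(Z_j)$ and $e_j=bz_jx_i^\top x_j/d$. By Cauchy--Schwarz, $\sum_je_j^2\le2$. Also $|e_j|\le e_*:=b\log d/\sqrt d$. We claim that for $|F|\le1$ and $1\le r\le r_0$,
\begin{equation}\label{eq:moments}
|\E F(Z_i)\zeta^r|\le C^r\sqrt{r!}\cdot\begin{cases}1&r\text{ even},\\ e_*&r\text{ odd}.\end{cases}
\end{equation}
Let $S_r$ be the sum of $|e_{j_1}\cdots e_{j_r}|$ over sequences in which no index occurs exactly once. For $t\ge0$,
\[
\sum_rS_rt^r/r!=\prod_j\big(\exp(|e_j|t)-|e_j|t\big)\le\exp(2t^2).
\]
Taking $t=\sqrt r$ gives $S_r\le C^r\sqrt{r!}$. For odd $r$ some index occurs at least three times, and deleting one occurrence gives $S_r\le r^2e_*S_{r-1}$. Now expand $\zeta^r$ and group the terms by the number $l$ of indices that occur once. Since $md^{-q/8}\le1$, \eqref{eq:single} bounds the left side of \eqref{eq:moments} by $2\sum_l\binom rle_*^lS_{r-l}$. This proves the claim.

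Taylor's theorem with remainder of order $r_0$ now gives, for small $s$,
\[
\big|\E[\psi(Z_i+s\zeta)-\psi(Z_i-s\zeta)]\big|\le Ce_*+2(Cs)^{r_0}\le Ce_* .
\]
Since $\psi''$ is bounded, restoring the term $bz_i\chi(Z_i)$ contributes $sbz_i(c_1+O(s\E|\zeta|+sb))$ to $f(x_i)$. Fix $s$ small enough that the factor in parentheses is at least $c_1/2$. Then
\[
4\sqrt d\ge\sum_i\lambda_if(x_i)\ge cb\sum_{i\in I}|\lambda_i|-Ce_*\sum_i|\lambda_i|,
\]
or equivalently $\sum_{i\in I}|\lambda_i|\le C\delta^{1/4}\sqrt m+C(\log d/\sqrt d)\sum_i|\lambda_i|$. Taking all indices and $\delta=1$ shows $\sum_i|\lambda_i|\le C\sqrt m$. Substituting this back proves the first bound.

By \eqref{eq:noise}, at most $Cm/t^8$ indices have $|\xi_i|>t$. Applying the first bound to these level sets,
\[
\sum_{i\in I}|\lambda_i\xi_i|\le C\sqrt m\int_0^{C\sqrt{\log d}}\Big(\min\{\delta^{1/4},t^{-2}\}+\frac1{\log d}\Big)dt\le C\delta^{1/8}\sqrt m.\qedhere
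\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:dual}}\label{app:dual}

By Lemma \ref{lem:energy}, it suffices to prove the theorem with $E_{p,k}$ in place of $E_p$, for each sufficiently large fixed $k$. Let $P=P_p+\cdots+P_k$, and set
\[
\Lambda=\log\min\{d,d^p/m\}\to\infty,\qquad \beta=\Lambda\sqrt d,\qquad \kappa=\Lambda^{10}m/\sqrt d .
\]

\subsubsection{The potential}

Let $\pi$ be uniform on $\Theta=\Sp\times\Sp$. For $\theta=(w,w')$ put
\[
\phi_\theta(x)=\tfrac14\big(|w^\top x|-|w'^\top x|\big),\qquad M_\theta=ww^\top+w'w'^\top-\tfrac2dI_d,\qquad v_\theta=(\phi_\theta,aM_\theta).
\]
Then $\phi_\theta\in\F$, and $v_\theta$ has bounded norm in the Hilbert space $L_2(\nu)\oplus\R^{d\times d}$. We extend $P$ to this space by letting it annihilate the second component. For a probability measure $\mu$ on $\Theta$, let $g_\mu,M_\mu,v_\mu$ be the means of $\phi_\theta,M_\theta,v_\theta$. All three vanish for $\mu=\pi$. For continuous $H:\Theta\to\R$ define
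\[
J_H(\mu)=\int H\,d\mu-\frac1\beta\KL(\mu\|\pi)-\frac\kappa2\norm{v_\mu}^2,\qquad\Psi(H)=\sup_\mu J_H(\mu).
\]
For $z$ in the Hilbert space, let $\mu_z$ have $\pi$-density proportional to $e^{\beta(H(\theta)-\inner{z,v_\theta})}$, and put
\[
D_H(z)=\frac1\beta\log\int e^{\beta(H(\theta)-\inner{z,v_\theta})}d\pi+\frac{\norm z^2}{2\kappa}.
\]
Direct expansion gives
\begin{equation}\label{eq:identity}
J_H(\mu')=D_H(z)-\frac1\beta\KL(\mu'\|\mu_z)-\frac\kappa2\norm{v_{\mu'}-z/\kappa}^2 .
\end{equation}
The minimizer of the strongly convex function $D_H$ satisfies $z=\kappa v_{\mu_z}$. Hence $\Psi(H)=\min_zD_H(z)$, and the corresponding $\mu_z$ is the unique maximizer of $J_H$.

We apply $\Psi$ to combinations of two kinds of functions. An input $x$ gives $\phi^x(\theta)=\phi_\theta(x)$. A standard Gaussian vector $G$ in the range of $P$ gives $G(\theta)=\inner{G,\phi_\theta}$. Since $P\phi_\theta=\frac12P(\sigma_w-\sigma_{w'})$, we have $\E\max G=E_{p,k}$. Both kinds change sign when $w$ and $w'$ are exchanged. Every $H$ with this property has $\Psi(-H)=\Psi(H)\ge J_H(\pi)=0$.

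\subsubsection{The Gaussian model}

We first show that the penalties cost almost nothing when the disorder is Gaussian.

\begin{lemma}\label{lem:chaos}
Uniformly in $0\le s\le K$, we have $\E\Psi(sG)\ge sE_{p,k}-o(\sqrt d)$.
\end{lemma}
\begin{proof}
Fix $\eta>0$, on which the constants in the overlap estimates below may depend. Write $G=G_0+G_1$, where $G_0$ is the component of degree two. All degrees in $G_1$ are at least $p'=\max\{p,4\}$. If $p\ge4$, then $G_0=0$ and we set $\tilde B=0$.

If $p=2$, then $G_0(\theta)=w^\top Bw-w'^\top Bw'$. Here $B$ is the traceless part of a GOE matrix with entry variance of constant order. Partition the limiting spectrum of $B/\sqrt d$ into finitely many short intervals, and round each eigenvalue to the nearest midpoint. By the semicircle law and convergence of the extreme eigenvalues, w.h.p.\ the resulting matrix $\tilde B$ has $\norm{B-\tilde B}\le\eta\sqrt d$, and all its eigenspaces have dimension at least $c_\eta d$. If this fails, set $\tilde B=0$.

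In all cases $H_0(\theta)=w^\top\tilde Bw-w'^\top\tilde Bw'$ has $\E\max|G_0-H_0|\le3\eta\sqrt d$ for large $d$.

\emph{The measure.} Let $\mu[G_1]$ have $\pi$-density proportional to $e^{\beta H}$, where $H=H_0+G_1$. By Bernstein's inequality for trigonometric polynomials, moving $w$ and $w'$ through angles at most $1/\Lambda$ changes $H$ by at most $(2k/\Lambda)\max H$. Such a neighborhood has measure at least $(c/\Lambda)^{2d}$. Therefore
\[
\int H\,d\mu[G_1]-\frac1\beta\KL(\mu[G_1]\|\pi)=\frac1\beta\log\int e^{\beta H}d\pi\ge\Big(1-\frac{2k}\Lambda\Big)\max H-C\sqrt d\,\frac{\log\Lambda}\Lambda .
\]
So both $\max H-\int H\,d\mu[G_1]$ and $\KL(\mu[G_1]\|\pi)/\beta$ have expectation $o(\sqrt d)$. Put $\rho=1-1/\log d$, and let $\bar\mu$ be the average of $\mu[\rho G_1+\sqrt{1-\rho^2}\,G_1']$ over an independent copy $G_1'$. Gaussian conditioning gives $\E\int H\,d\bar\mu=\E\int(H_0+\rho G_1)\,d\mu[G_1]$. Together with convexity of $\KL$, this yields
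\begin{equation}\label{eq:barmu}
\E\int G\,d\bar\mu\ge E_{p,k}-7\eta\sqrt d,\qquad\frac1\beta\E\KL(\bar\mu\|\pi)=o(\sqrt d).
\end{equation}

\emph{Its norm.} Condition on $G_0$. Let $h_\theta$ be either $\phi_\theta$ or $M_\theta$, and let $U(G_1)=\int h_\theta\,d\mu[G_1]$. The Hermite expansion of $U$ gives
\[
\E\Big\|\int h_\theta\,d\bar\mu\Big\|^2=\sum_{j\ge0}\rho^{2j}\omega_j,\qquad\omega_j=\frac{\norm{\E\nabla^jU}^2}{j!},\qquad\sum_j\omega_j\le C,
\]
where tensors carry the Hilbert--Schmidt norm. The terms with $j>\log^3d$ contribute at most $Ce^{-2\log^2d}$.

Let $\varphi_\theta$ be the projection of $\phi_\theta$ onto degrees $p',\ldots,k$. Differentiating an average over $l$ independent replicas $\theta_0,\ldots,\theta_{l-1}$ of $\mu[G_1]$ introduces a new replica $\theta_l$ and the factor $\beta(\sum_{i<l}\varphi_{\theta_i}-l\varphi_{\theta_l})$. Hence $\nabla^jU$ is a linear combination of replica averages of tensors
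\[
h_{\theta_0}\otimes\varphi_{\theta_{i_1}}\otimes\cdots\otimes\varphi_{\theta_{i_j}},
\]
whose coefficients have absolute sum at most $(2\beta)^jj!$. The squared norm of the expectation of one such tensor is
\begin{equation}\label{eq:replica}
\E\Big[\inner{h_{\theta_0},h_{\tilde\theta_0}}\prod_{l=1}^j\inner{\varphi_{\theta_{i_l}},\varphi_{\tilde\theta_{i_l}}}\Big],
\end{equation}
where the $\tilde\theta_i$ are replicas for an \emph{independent} copy of $G_1$.

For a pair $\theta,\tilde\theta$, let $R$ be $d^{-1/2}$ plus the largest absolute inner product between a component of $\theta$ and a component of $\tilde\theta$. The Gegenbauer bound gives $|\inner{\varphi_\theta,\varphi_{\tilde\theta}}|\le CR^{p'}$. Also $|\inner{h_\theta,h_{\tilde\theta}}|\le CR^2$. For $M_\theta$ this is immediate. For $\phi_\theta$ it follows from
\[
\E|w^\top x||\tilde w^\top x|=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big)=\tfrac2\pi+O(t^2),\qquad t=w^\top\tilde w,
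\]
since the constant terms cancel. After averaging over $G_1$, the law of each replica is invariant under independent rotations of the eigenspaces of $\tilde B$. These have dimension at least $c_\eta d$. Thus the inner products in $R$ are sub-Gaussian with variance proxy $C/d$, and $\E R^r\le(Cr/d)^{r/2}$. H\"older's inequality in \eqref{eq:replica} gives
\begin{equation}\label{eq:levels}
\omega_j\le(C\beta^2)^jj!\Big(\frac{C(j+1)}d\Big)^{1+jp'/2}.
\end{equation}
For $j\le\log^3d$ this is at most $Cd^{-1}(d^{1-p'/2+o(1)})^j$. Since $p'\ge4$, the sum of these terms is at most $C/d$. Evaluating \eqref{eq:levels} at $j=2$, the sum of those with $j\ge2$ is at most $C\Lambda^4d^{1-p'}$.

When $p\ge4$ and $h_\theta=\phi_\theta$, we can improve the first two terms. By rotation invariance, $\omega_0=0$. The linear map $\E\nabla U$ commutes with $O(d)$, so by Schur's lemma it takes values in the range of $P$. We may thus replace $h_\theta$ by $\varphi_\theta$ when computing $\omega_1$, which gives $\omega_1\le C\beta^2d^{-p}$. For every $p$ we conclude that
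\[
\E\norm{g_{\bar\mu}}_2^2\le C\Lambda^4d^{1-p},\qquad\E\norm{M_{\bar\mu}}_F^2\le C/d .
\]
Hence $\kappa\E\norm{v_{\bar\mu}}^2\le C\Lambda^{14}(m/d^p+1/d)\sqrt d=o(\sqrt d)$. Combine this with \eqref{eq:barmu} and $\Psi(sG)\ge J_{sG}(\bar\mu)$, and let $\eta\to0$.
\end{proof}

\subsubsection{Replacing Gaussian disorder by one input}

\begin{lemma}\label{lem:step}
Let $H$ be continuous, let $\mu$ maximize $J_H$, and let $|t|\le K/\sqrt m$. Then, uniformly in $H$ and $t$,
\[
\E_{x\sim\nu}\Big[\E_G\Psi(H+tG)-\Psi(H+t\phi^x)\Big]_+\le|t|\norm{g_\mu}_2+C\beta t^2\Big(\norm{M_\mu}_F+\frac1d\Big)^{1/4}+o\Big(\frac{\sqrt d}m\Big).
\]
\end{lemma}
\begin{proof}
Assume $t\neq 0$. Note that $\beta|t|\le d^{-c}$ and $\beta^2|t|^3=o(\sqrt d/m)$. Define
\[
\bar v_\theta=v_\theta-v_\mu,\qquad\Sigma=\int\bar v_\theta\otimes\bar v_\theta\,d\mu,\qquad A=(\mathrm{Id}+\beta\kappa\Sigma)^{-1},\qquad r_\theta=PA\bar v_\theta,\qquad S=\tr(PA\Sigma P).
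\]
Each $r_\theta$ is a polynomial of degree at most $k$ with $\norm{r_\theta}_2\le C$. By hypercontractivity, each of its moments is bounded. Moreover $\int r_\theta\,d\mu=0$, and
\begin{equation}\label{eq:resolvent}
A\Sigma A+\beta\kappa A\Sigma^2A=A\Sigma .
\end{equation}

\emph{The Gaussian increment.} Let $z$ minimize $D_H$. Evaluate $D_{H+tG}$ at $z+t(\mathrm{Id}-A)G$, noting that $\mathrm{Id}-A=\beta\kappa\Sigma A$. The terms linear in $G$ have mean zero. By Jensen's inequality and then \eqref{eq:resolvent},
\begin{align}
\E\Psi(H+tG)-\Psi(H)&\le\frac1\beta\log\int e^{\beta^2t^2\norm{r_\theta}_2^2/2}d\mu+\frac{\beta^2\kappa t^2}2\tr(PA\Sigma^2AP)\notag\\
&\le\tfrac12\beta t^2S+C\beta^3t^4.\label{eq:gaussstep}
\end{align}

\emph{The increment from an input.} Write $r(\theta)=r_\theta(x)$. Let $\tilde r$ be $r\mathbf 1\{\beta|tr|\le1/4\}$ minus its $\mu$-mean. Then $d\mu'=(1+\beta t\tilde r)\,d\mu$ is a probability measure. Use \eqref{eq:identity} together with $(1+u)\log(1+u)\le u+u^2/2+|u|^3$ for $|u|\le1/2$. This gives
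\[
\Psi(H+t\phi^x)\ge J_{H+t\phi^x}(\mu')\ge\Psi(H)+tg_\mu(x)+\beta t^2\tilde Y(x)-\beta^2|t|^3\int|\tilde r|^3d\mu,
\]
where
\[
\tilde Y(x)=\int\tilde r\phi^x\,d\mu-\frac12\int\tilde r^2d\mu-\frac{\beta\kappa}2\Big\|\int\tilde r(\theta)\bar v_\theta\,d\mu\Big\|^2 .
\]
The cubic term has expectation $o(\sqrt d/m)$. Define $Y$ like $\tilde Y$, with $r$ in place of $\tilde r$. Since $\beta|t|\le d^{-c}$ and each moment of $r_\theta$ is bounded, $\E_x\int(r-\tilde r)^2d\mu$ is smaller than any power of $1/d$. As $\beta\kappa$ is polynomial in $d$, the same is true of $\E|Y-\tilde Y|$. By \eqref{eq:gaussstep}, it remains to prove
\begin{equation}\label{eq:Y}
\E|Y-S/2|\le C(\norm{M_\mu}_F+1/d)^{1/4}.
\end{equation}

Let $e_x$ represent evaluation at $x$ on the range of $P$, so that $r(\theta)=\inner{Ae_x,\bar v_\theta}$. By \eqref{eq:resolvent}, the last two terms of $Y$ sum to $-\frac12\inner{e_x,A\Sigma e_x}=-\frac12\int r_\theta(x)P\phi_\theta(x)\,d\mu$. Thus
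\[
Y(x)=\int r_\theta(x)\big(\phi_\theta(x)-\tfrac12P\phi_\theta(x)\big)d\mu,\qquad\E Y=\tfrac12\int\inner{r_\theta,\phi_\theta}\,d\mu=S/2 .
\]

To bound the variance, let $L$ map a vector $e$ to the function $\theta\mapsto\inner{e,\bar v_\theta}$ in $L_2(\mu)$. Then $\Sigma=L^*L$ and $r=LAe_x=(\mathrm{Id}+\beta\kappa LL^*)^{-1}Le_x$. Here $Le_x$ is the centered version of $\theta\mapsto P\phi_\theta(x)$. Therefore $Y(x)=\inner{Tb_1(x),b_2(x)}_{L_2(\mu)}$ for a contraction $T$ that does not depend on $x$, where
\[
b_1(x)(\theta)=P\phi_\theta(x),\qquad b_2(x)(\theta)=\phi_\theta(x)-\tfrac12P\phi_\theta(x).
\]
Each $b_i$ has the form $F(w^\top x)-F(w'^\top x)$ with $|F(z)|+|F'(z)|\le C(1+|z|)^k$. Let $\Gamma(x)=\int(1+|w^\top x|+|w'^\top x|)^{4k}d\mu$, so that $\E\Gamma\le C$ and $\norm{b_i}_{L_2(\mu)}^2\le C\Gamma^{1/2}$. For any unit vector $u$, Cauchy--Schwarz gives
\[
\norm{\partial_ub_i}_{L_2(\mu)}^2\le C\Gamma^{1/2}\Big(\int\big[(w^\top u)^4+(w'^\top u)^4\big]d\mu\Big)^{1/2}\le C\Gamma^{1/2}\big(\norm{M_\mu}+2/d\big)^{1/2}.
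\]
So $\norm{\nabla Y}^2\le C\Gamma\cdot(\norm{M_\mu}+2/d)^{1/2}$ almost everywhere. Poincar\'e's inequality gives \eqref{eq:Y}.
\end{proof}

\subsubsection{All dual vectors at once}

Call a linear combination $H$ of the $\phi^{x_i}$ \emph{tame} if
\[
\int H\,d\mu\le K'\big(\sqrt m\norm{g_\mu}_2+\sqrt d\big)\quad\text{for all probability measures }\mu,
\]
where $K'$ is a sufficiently large constant depending on $K$. Suppose $H$ is tame, $0\le s\le K$, and $\mu$ maximizes $J_{H+sG}$. Since $\Psi(H+sG)\ge0$,
\[
\frac\kappa2\norm{v_\mu}^2\le K'\big(\sqrt m\norm{v_\mu}+\sqrt d\big)+s\max G .
\]
Solving for $\norm{v_\mu}$ gives $\E_G\norm{v_\mu}^2\le C_K(m/\kappa^2+\sqrt d/\kappa)\le C_K\Lambda^{-10}a^2$. That is,
\begin{equation}\label{eq:tame}
\E_G\norm{g_\mu}_2^2\le C_K\Lambda^{-10}a^2,\qquad\E_G\norm{M_\mu}_F^2\le C_K\Lambda^{-10}.
\end{equation}
Put $V(H,s)=\E\Psi(H+sG)$. Let $|t|\le\min\{s,K/\sqrt m\}$ and $s'=\sqrt{s^2-t^2}$. Then $sG$ has the law of $s'G+tG'$ for an independent copy $G'$. Apply Lemma \ref{lem:step} to $H+s'G$ and average over $G$. By \eqref{eq:tame}, for every tame $H$,
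\begin{equation}\label{eq:step}
\E_x\big[V(H,s)-V(H+t\phi^x,s')\big]_+\le\big(C_K\Lambda^{-5}+C_K\Lambda^{-1/4}+o(1)\big)\frac{\sqrt d}m=o\Big(\frac{\sqrt d}m\Big).
\end{equation}

\emph{The procedure.} Fix $\delta\in(0,1)$. Let $\mathcal G$ consist of the vectors $t\in(\delta/\sqrt m)\mathbb Z^m$ with $\sum_i|t_i|\le C\sqrt m$, where $C$ is the constant of Lemma \ref{lem:spread}. Then $|\mathcal G|\le e^{C_\delta m}$. For $t\in\mathcal G$, call an index \emph{light} if $|t_i|\le K/\sqrt m$ and \emph{heavy} otherwise. Start from
\[
H=H_{\rm in}:=\sum_{i\text{ heavy}}t_i\phi^{x_i},\qquad s=s_{\rm in}:=\Big(\sum_{i\text{ light}}t_i^2\Big)^{1/2}\le K,
\]
and scan the light indices in order. If replacing $(H,s)$ by $(H+t_i\phi^{x_i},\sqrt{s^2-t_i^2})$ lowers $V$ by at most $\delta\sqrt d/m$, make the replacement. Otherwise \emph{reject} $i$ and keep the current state.

For fixed $t$, the input $x_i$ is independent of everything examined before it. By \eqref{eq:step} and Markov's inequality, a rejection from a tame state has conditional probability at most some $\epsilon_d\to0$. So the probability that some $t\in\mathcal G$ has at least $\delta m$ rejections from tame states is at most $e^{C_\delta m}2^m\epsilon_d^{\delta m}\to0$. Assume this does not happen, and that Lemmas \ref{lem:tails} and \ref{lem:spread} hold.

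\emph{Applying it to $\lambda$.} Let $N(\lambda)\le\sqrt d$, and round $\lambda$ toward zero to get $t\in\mathcal G$. Every $H$ in the run for $t$ has coefficients within $(K+1)/\sqrt m$ of those of $\lambda$. Hence
\[
\int H\,d\mu\le\sqrt d+\frac{K+1}{\sqrt m}\sum_i|g_\mu(x_i)| .
\]
By Lemma \ref{lem:tails}(a), every state is tame. So the set $I$ of rejected indices has $|I|\le\delta m$, and the final state $(H,s)$ has $s\le K\sqrt\delta$.

Since $\Psi$ is convex and even on the functions in question, $V(H_{\rm in},s_{\rm in})\ge V(0,s_{\rm in})$. Also $V(H,s)\le\Psi(H)+sE_{p,k}$. Let $\mu$ maximize $J_H$ for the final $H$. Lemma \ref{lem:chaos} gives
\[
\int H\,d\mu\ge\Psi(H)\ge s_{\rm in}E_{p,k}-\big(\delta+CK\sqrt\delta+o(1)\big)\sqrt d .
\]
By \eqref{eq:tame} with $s=0$, we have $\norm{g_\mu}_2=o(a)$. Using Lemma \ref{lem:tails}(a) once more,
\begin{align*}
\sqrt d\ge\sum_i\lambda_ig_\mu(x_i)&\ge\int H\,d\mu-\frac\delta{\sqrt m}\sum_i|g_\mu(x_i)|-\frac K{\sqrt m}\sum_{i\in I}|g_\mu(x_i)|\\
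&\ge s_{\rm in}E_{p,k}-\big(CK\delta^{1/3}+o(1)\big)\sqrt d .
\end{align*}
Finally $\norm{\lambda^{\le K}}\le s_{\rm in}+\delta$. Choosing $\delta$ small proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:norm}}

The next lemma gives the lower bound on the norm, and will also be used for Theorem \ref{thm:peaks}.

\begin{lemma}\label{lem:upper}
Let $p\ge2$ be even and $\ell=\max\{1,p-2\}$, and suppose $m=\Omega(d^\ell)$. There is a random variable $Z\ge0$ with $\E Z^2\le Cmd^\ell$ such that w.h.p., every $f$ satisfies
\[
\sum_i\xi_if(x_i)\le(1+o(1))\sqrt m\,E_p\norm f_\V+Z\norm f_{3/2}.
\]
\end{lemma}
\begin{proof}
Assume $\norm f_\V<\infty$. Then $f_0=f-P_{\ge p}f$ has degree at most $\ell$. Hypercontractivity gives $\norm{f_0}_2^2=\inner{f,f_0}\le C\norm f_{3/2}\norm{f_0}_2$. Expanding $f_0$ in an orthonormal basis of size $O(d^\ell)$ and applying Cauchy--Schwarz gives $\sum_i\xi_if_0(x_i)\le Z\norm f_{3/2}$, with $Z$ as stated.

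Put $t_i=\xi_i/\sqrt m$, and condition on noise satisfying \eqref{eq:noise}. It remains to show that w.h.p.
\begin{equation}\label{eq:max}
\max_w\Big|\sum_it_iP_{\ge p}\sigma_w(x_i)\Big|\le E_p+o(\sqrt d).
\end{equation}
The sum has a Lipschitz constant polynomial in $d$. Up to an error $o(1)$, we may therefore restrict $w$ to a net of size $e^{Cd\log d}$. Index vectors by a sign and a net point. With $b=\sqrt d\log^2d$, the soft maximum $F(h)=b^{-1}\log\sum_\iota e^{bh_\iota}$ is within $o(\sqrt d)$ of the maximum.

Replace the vectors $(\pm P_{\ge p}\sigma_w(x_i))$, one at a time, by independent copies of $(\pm X_p(w))$. These have the same mean and covariance. Let $X$ denote either kind of vector, and let $h$ be the sum of the other terms, which is independent of $X$. Let $\chi$ be a test function with three bounded derivatives. For $|u|\le|t_i|$,
\[
\Big|\partial_u^3\,\chi\Big(\frac{F(h+uX)-E_p}{\sqrt d}\Big)\Big|\le\frac{Cb^2}{\sqrt d}\big\langle|X|^3\big\rangle_u\le\frac{Cb^2}{\sqrt d}\big\langle|X|^3e^{b|t_iX|}\big\rangle_0\big\langle e^{b|t_iX|}\big\rangle_0,
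\]
where $\inner{\cdot}_u$ averages over coordinates with weights proportional to $e^{b(h_\iota+uX_\iota)}$. By Cauchy--Schwarz, the product of averages has bounded expectation if $\E(1+|X_\iota|^6)e^{2b|t_iX_\iota|}\le C$ for each $\iota$. This is clear in the Gaussian case. In the other case $|X_\iota|\le C(1+|z|^\ell)$, where $z=w^\top x_i$ is sub-Gaussian and $|z|\le\sqrt d$. So
\[
b|t_iX_\iota|\le Ca\log^3d\cdot\max\{1,d^{\ell/2-1}\}(1+z^2)=o(1)(1+z^2),
\]
which suffices. By Taylor's theorem, all the replacements together change the expectation of the test function by at most $Cb^2d^{-1/2}\sum_i|t_i|^3\le Ca\log^5d\to0$. After the replacements the process has the law of $\norm tX_p$, with $\norm t\to1$. Gaussian concentration gives $\max|X_p|=E_p+o(\sqrt d)$ w.h.p., and \eqref{eq:max} follows.
\end{proof}

We now prove the theorem. Since $|\Phi(y)-\Phi(\xi)|\le\norm{f^*}_\V=o(\sqrt m/E_p)$, it suffices to consider $\Phi(\xi)$. Write $\varrho=\sqrt d/E_p$, which lies between two positive constants. Let $N(\lambda)\le\sqrt d$. By Lemma \ref{lem:spread}, at most $Cm/K$ entries of $\lambda$ exceed $K/\sqrt m$ in absolute value, and so
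\begin{equation}\label{eq:heavy}
\big|(\lambda-\lambda^{\le K})^\top\xi\big|\le CK^{-1/8}\sqrt m .
\end{equation}
Theorem \ref{thm:dual} gives $\lambda^\top\xi\le(\varrho+\eta+CK^{-1/8}+o(1))\sqrt m$ w.h.p., for all such $\lambda$. As $K$ and $\eta$ are arbitrary, \eqref{eq:duality} yields $\Phi(\xi)\le(1+o(1))\sqrt m/E_p$.

Conversely, let $f$ attain $\Phi(\xi)$. By the upper bound and Lemma \ref{lem:tails}(b), $\norm f_{3/2}\le C$ w.h.p. In regime $p$ we have $d^\ell=o(m)$, so $Z=o(m)$ w.h.p. Lemma \ref{lem:upper} gives
\[
(1-o(1))m\le\sum_i\xi_if(x_i)\le(1+o(1))\sqrt m\,E_p\Phi(\xi)+o(m),
\]
which is the lower bound. \qed

\subsection{Proof of Theorem \ref{thm:benign}}

Let $\lambda$ maximize $\lambda^\top y$ subject to $N(\lambda)\le\sqrt d$. Among the maximizers choose the one of least Euclidean norm, so that the pairs $(\lambda_i,\xi_i)$ are exchangeable. We have $|\sum_i\lambda_if^*(x_i)|\le\sqrt d\norm{f^*}_\V=o(\sqrt m)$. By Theorem \ref{thm:norm}, $\lambda^\top\xi=(\varrho+o(1))\sqrt m$ w.h.p.

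Fix $\eta\in(0,1)$ and take $K$ large. By \eqref{eq:heavy} and Theorem \ref{thm:dual}, w.h.p.\ $\xi^\top\lambda^{\le K}\ge(\varrho-\eta)\sqrt m$ and $\norm{\lambda^{\le K}}\le\varrho+\eta$. Expanding the square,
\[
\frac{\varrho^2}m\sum_i\xi_i^2\,\mathbf 1\{\lambda_i\xi_i\le0\}\le\Big\|\lambda^{\le K}-\frac{\varrho\,\xi}{\sqrt m}\Big\|^2\le C\eta .
\]
Since $\eta$ is arbitrary, exchangeability gives
\begin{equation}\label{eq:signs}
\E\big[\min\{\xi_i^2,1\}\,\mathbf 1\{\lambda_i\xi_i\le0\}\big]\to0,
\end{equation}
where the expectation does not depend on $i$.

Apply this to a sample of size $m+1$, which is in the same regime. From now on $\lambda$ is the dual vector of this sample, and $\hat f$ is trained on its first $m$ examples. Put $e=\hat f-f^*$. Adding a constraint cannot lower the minimum norm, so
\[
\sum_{i\le m+1}\lambda_iy_i\ge\sqrt d\,\norm{\hat f}_\V\ge\sum_{i\le m+1}\lambda_i\hat f(x_i).
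\]
The first $m$ terms cancel, leaving $\lambda_{m+1}(\xi_{m+1}-e(x_{m+1}))\ge0$. Fix $t>0$. If $0<\xi_{m+1}<t<e(x_{m+1})$, then $\lambda_{m+1}\xi_{m+1}\le0$. Since $\xi_{m+1}$ is independent of $e(x_{m+1})$, \eqref{eq:signs} implies
\[
\Pr\big(e(x_{m+1})>t\big)\cdot\E\big[\min\{\xi_1^2,1\}\mathbf 1\{0<\xi_1<t\}\big]\to0 .
\]
The second factor is a positive constant. The same argument applies to $e(x_{m+1})<-t$. Thus $\E\,\nu(|e|>t)\to0$ for every $t>0$.

Finally, $e(x_i)=\xi_i$ for $i\le m$, and $\norm e_\V\le C/a$ w.h.p. Choose $q<q'<2$. By Lemma \ref{lem:tails}(b) and H\"older's inequality, w.h.p.
\[
\norm e_q^q\le t^q+C_{q'}\,\nu(|e|>t)^{1-q/q'}.
\]
Letting $d\to\infty$ and then $t\to0$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:peaks}}

By Lemma \ref{lem:energy}, there is a constant $\eta>0$ with $(1+\eta)E_{p+2}/E_p\le1-2\eta$ for all large $d$. There is also $\tau_0>0$ such that
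\[
\Pr\big(\Phi(\xi)\le(1+\eta)\sqrt m/E_p\big)\ge0.9\quad\text{whenever } d\ge1/\tau_0\text{ and }d^{p-1/2}\le m\le\tau_0d^p.
\]
Indeed, otherwise letting $\tau_0\to0$ would produce a sequence in regime $p$ that contradicts Theorem \ref{thm:norm}.

Now let $m/d^p\to\tau\in(0,\tau_0)$ and $e=\hat f-f^*$. Then $e(x_i)=\xi_i$ and $\norm e_\V\le\Phi(\xi)+2\norm{f^*}_\V$. Apply Lemma \ref{lem:upper} with $p+2$ in place of $p$, so that $\ell=p$. With probability at least $0.9-o(1)$,
\[
(1-o(1))m\le\sum_i\xi_ie(x_i)\le(1-2\eta+o(1))m+Z\norm e_{3/2}.
\]
By Markov's inequality, $Z\le C\sqrt{md^p}$ with probability at least $0.9$, where $C$ does not depend on $\tau$. On both events, $\norm e_{3/2}\ge(\eta/C)\sqrt{m/d^p}$ for large $d$. \qed

\end{document}
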